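# Missing data and cluster graphs: how large can a cluster be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster missingness graph describes groups of variables and their missingness mechanisms. Existing recoverability conditions for these graphs read the edges and ignore how many variables each cluster contains. We ask whether this number matters, and determine all the ways in which it can. The size vectors at which a query is recoverable always form a down-set. Conversely, every down-set occurs for the joint distribution, already in acyclic graphs without latent confounding. In particular, for every $k$ there is a graph whose joint distribution is recoverable exactly when one given cluster has at most $k$ variables. The same holds for macro causal effects. This contrasts with the cluster do-calculus, for which three variables per cluster decide every rule. We also locate the cause: outside directed cycles, the size of a cluster can matter only if its missingness vertex both receives an arrowhead and affects another missingness vertex.

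## 1 Introduction

Health surveys are organized in blocks of questions. An analyst may know that nonresponse in one block affects nonresponse in a later block, without knowing how the individual questions are related. Scott, Valdano and Assaad (2026) introduced the cm-C-DMG to express such knowledge. It has one vertex for each cluster of variables and one for the missingness indicators of that cluster. They gave necessary conditions and sufficient conditions for recovering the joint distribution, and a sound calculus for macro causal effects.

Suppose that two surveys are described by the same graph, but one uses a three-item depression scale and the other a nine-item scale. *Can a query be recoverable in one survey and not in the other? If so, how can recoverability depend on the sizes of the clusters?*

Results for complete data suggest that size should play almost no role. In acyclic cluster graphs, macro causal effects are identified without reference to size (Anand et al., 2023). With cycles, singleton clusters need special care (Ferreira and Assaad, 2025), but every cluster can be cut down to three variables without changing which rules of the do-calculus apply (Yvernes et al., 2025).

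We show that missing data behave differently. A cluster of $k$ variables has $2^k$ response patterns, and other indicators may react differently to each pattern. We construct graphs in which recoverability is equivalent to a covering problem on these patterns. It follows that adding variables never helps, and that this is the only general constraint on the effect of size.

The closest earlier work concerns the number of states of a substantive variable. Tikka and Karvanen (2024) identify the full law in the presence of colluders when categorical variables satisfy a rank condition. Chen and Darwiche (2026) identify causal effects by using a different context-specific independence for each state of a variable. Our formula also treats states one at a time, but it assumes no rank condition, no context-specific independence, and no bound on the state spaces of substantive variables. At the variable level, Nabi et al. (2020) characterize identification of the full law. For the joint distribution of the substantive variables, Guo and Nabi (2026) give an identification algorithm and Karvanen (2026) gives graphical obstructions. These works do not address cluster size.

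Section 2 fixes the setting, and Section 3 shows when size is irrelevant. Sections 4 and 5 contain the main results, for joint distributions and for macro causal effects. Section 6 gives a numerical illustration and Section 7 discusses limitations. The proofs are in the Appendix.

## 2 Background and preliminaries

We use the framework of Mohan, Pearl and Tian (2013). Substantive variables have arbitrary finite state spaces. A partially observed variable $V$ has a binary indicator $R_V$ and a proxy $V^*$, which equals $V$ if $R_V=0$ and NA otherwise. The *manifest distribution* is the law of the fully observed variables, the proxies and the indicators.

An m-ADMG is an acyclic directed mixed graph on these variables in which indicators have no substantive children. We leave proxies out of all graphs. In a *model* of an m-ADMG, each vertex is a function of its parents, a private noise, and one latent variable for each incident bidirected edge. All noises and latent variables are independent. Every model is assumed positive: each joint value of the substantive variables and indicators has positive probability. A query is *recoverable* in an m-ADMG if any two models with the same manifest distribution agree on it.

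A cm-C-DMG $\mathcal G$ has a vertex for each cluster $C$ of substantive variables. A cluster is either fully observed or comes with a vertex $R_C$, which stands for the vector $(R_V)_{V\in C}$. A value of this vector is a *response pattern*, and $R_C=0$ means that all of $C$ is observed.

A *macro query* is a distribution $\Pr(c_{\mathbb Y}\mid do(c_{\mathbb X}))$, where the outcomes and the treatments are disjoint sets of clusters. The set of treatments may be empty, so the joint distribution is a macro query.

We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{1,2,\dots\}$. A set $\mathcal D\subseteq\mathbb N^d$ is a *down-set* if $k\in\mathcal D$ and $k'\le k$ coordinatewise imply $k'\in\mathcal D$. Dickson's lemma (1913) states that every subset of $\mathbb N^d$ has finitely many minimal elements.

## 3 Cluster sizes in missingness graphs

### 3.1 Compatibility classes

A *size vector* $k$ assigns a positive integer $k_C$ to each cluster. An m-ADMG is *compatible with $(\mathcal G,k)$* if:

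- each cluster $C$ has $k_C$ variables;
- two distinct vertices of $\mathcal G$ are joined by an edge exactly when some of their members are joined by an edge of that type and orientation;
- an edge inside a vertex of $\mathcal G$ occurs only if that vertex has a self-loop of the same type.

### 3.2 Recoverability regions

**Definition 1 (Recoverability region).** The region $\operatorname{Rec}(\mathcal G,Q)$ is the set of size vectors $k$ such that $Q$ is recoverable in every m-ADMG compatible with $(\mathcal G,k)$.

This is the notion of recoverability used by Scott et al. (2026), with the sizes made explicit.

**Proposition 1 (Monotonicity).** *For every macro query $Q$, the region $\operatorname{Rec}(\mathcal G,Q)$ is a down-set.*

Call $t$ a *cutoff* for $(\mathcal G,Q)$ if replacing every $k_C$ by $\min(k_C,t)$ never changes membership in the region. By Proposition 1 and Dickson's lemma, each pair $(\mathcal G,Q)$ has a cutoff: any $t$ bounding the coordinates of the minimal non-recoverable vectors will do.

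Call $R_C$ a *relay* if it has a child other than itself and receives an arrowhead from a vertex other than itself.

**Theorem 1 (When size is irrelevant).** *Let $Q$ be a macro query, and let $C$ be a cluster that lies on no directed cycle of $\mathcal G$ other than a self-loop.*

1. *If $C$ is fully observed or $R_C$ is not a relay, then membership in $\operatorname{Rec}(\mathcal G,Q)$ does not depend on $k_C$.*
2. *If $C$ is partially observed and has a directed self-loop, then the region does not change when all values of $C$ are erased from the records with $R_C\neq0$, provided the pattern $R_C$ is kept.*

Thus size plays no role in an acyclic graph without directed edges between missingness vertices. The second part points to the response pattern, rather than the partial answers, as the place to look for an effect of size.

## 4 Recovering the joint distribution

We now construct graphs in which the sizes of given clusters $U_1,\dots,U_d$ matter in a controlled way.

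**Definition 2 (Probe graph).** Let $\mathcal T=(T_1,\dots,T_n)$ be a list of $n\ge1$ nonempty subsets of $[d]$, with repetitions allowed. The probe graph $\mathcal G_{\mathcal T}$ has the partially observed clusters
$$U_1,\dots,U_d,\qquad X_1,\dots,X_{2n},\qquad Y_1,\dots,Y_n,\qquad H_1,\dots,H_{2n-1}.$$
The indices $i$ and $n+i$ are *partners*, and $B_i=(X_i,X_{n+i})$ is the $i$-th *pair*. For $j\in[2n]$, let $\bar j$ be its partner and $i(j)$ the number of its pair. The edges are listed in Table 1.

| Vertex | Parents |
|---|---|
| $Y_n$ | $Y_1,\dots,Y_{n-1}$ |
| other substantive clusters | none |
| $R_{U_l}$ | all $X_j$ and all $Y_i$ |
| $R_{H_e}$ | all $X_j$, all $Y_i$, all $R_{U_l}$, and $R_{H_1},\dots,R_{H_{e-1}}$ |
| $R_{X_j}$ | $X_{\bar j}$, $Y_{i(j)}$, $H_{j-1}$, $H_j$, all $R_{U_l}$ and all $R_{H_e}$ |
| $R_{Y_i}$ | $X_i$, $X_{n+i}$, and $R_{U_l}$ for $l\in T_i$ |

*Table 1: The probe graph. The undefined clusters $H_0$ and $H_{2n}$ are omitted. The graph is acyclic and has no bidirected edges.*

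Write $k_l=k_{U_l}$. The joint pattern $Z=(R_{U_1},\dots,R_{U_d})$ and its part $Z_{T_i}$ take values in
$$\Omega=\prod_{l\in[d]}\{0,1\}^{k_l}\qquad\text{and}\qquad\Omega_i=\prod_{l\in T_i}\{0,1\}^{k_l}.$$

**Definition 3 (Cover).** A *cover* is a tuple $\rho\in\Omega_1\times\dots\times\Omega_n$ such that every $z\in\Omega$ satisfies $z_{T_i}=\rho_i$ for some $i$. We denote one such index by $\iota(z)$.

The recovery formula uses two families of functions, where $b_{-i}$ denotes the values of all pairs except the $i$-th:
$$q_i(b_i,\rho_i)=\Pr(R_{Y_i}=0\mid b_i,\,Z_{T_i}=\rho_i),\qquad
\Gamma_i(b_{-i},y,z)=\sum_{b_i}\Pr(x,y,z)\,q_i(b_i,z_{T_i}).$$

**Theorem 2 (Necessary and sufficient condition in probe graphs).** *The joint distribution is recoverable from $\mathcal G_{\mathcal T}$ at $k$ if and only if a cover exists. If $\rho$ is a cover, then all $q_i$ and $\Gamma_i$ are recoverable, and*
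$$\Pr(y)\ \propto\ \sum_{z\in\Omega}\ \sum_{b_{-\iota(z)}}\Gamma_{\iota(z)}\big(b_{-\iota(z)},y,z\big)\prod_{i\ne\iota(z)}q_i(b_i,\rho_i).\tag{1}$$
*This holds for all sizes of the clusters other than the $U_l$, and remains true if self-loops are added at any vertices.*

The idea is as follows. Records in which all pairs are observed carry a bias that cannot be corrected directly. If we give up one pair $B_i$, every bias can be corrected except the factor $q_i(b_i,z_{T_i})$. A weight that depended on $X$ alone would be harmless, because $X$ and $Y$ are independent. This weight also depends on their common child $Z$. A cover lets us give up different pairs in different patterns, and then reweight so that all patterns carry the same weight $\prod_iq_i(b_i,\rho_i)$. The converse shows that no other method can succeed when there is no cover.

**Example 1.** Take $d=1$, $n=2$ and $T_1=T_2=\{1\}$, which gives ten clusters. If $U_1$ is a single variable, then $\rho=(0,1)$ is a cover and
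$$\Pr(y)\propto\sum_{b_2}\Gamma_1(b_2,y,0)\,q_2(b_2,1)+\sum_{b_1}\Gamma_2(b_1,y,1)\,q_1(b_1,0).$$
If $U_1$ has two variables, its four patterns cannot be covered and $\Pr(y)$ is not recoverable. This happens although the values of $U_1$ are independent of all other clusters and of all indicators.

Combining probe graphs gives a converse to Proposition 1.

**Theorem 3 (Characterization of recoverability regions).** *For $\mathcal D\subseteq\mathbb N^d$, the following are equivalent.*

1. *$\mathcal D$ is a down-set.*
2. *Some cm-C-DMG has clusters $U_1,\dots,U_d$ such that its joint distribution is recoverable at $k$ if and only if $(k_{U_1},\dots,k_{U_d})\in\mathcal D$.*

*The graph can be chosen acyclic, with no bidirected edges and no self-loops. Adding self-loops to this graph does not change its region.*

For instance, there is a graph whose joint distribution is recoverable exactly when $k_{U_1}k_{U_2}\le100$. For a single threshold, the graph is explicit.

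**Corollary 1 (No universal cutoff).** *For every $t\ge1$, there is an acyclic cm-C-DMG with $5\cdot2^t$ clusters and no bidirected edges whose joint distribution is recoverable if and only if $k_{U_1}\le t$. Hence no criterion that reads only the edges, or the edges and the sizes truncated at a fixed constant, is both sound and complete.*

Scott et al. (2026) ask whether their conditions are complete. Corollary 1 shows that no refinement that ignores sizes can close the gap between their necessary and their sufficient conditions.

There is also a consequence without clusters. Suppose an indicator may take several nonzero values, which record reasons for nonresponse and on which its children may depend.

**Corollary 2 (Binary indicators are an assumption).** *There is a missingness DAG with ten substantive variables whose joint distribution is recoverable, but ceases to be so if one indicator is allowed two nonzero values. Hence every recovery procedure that remains sound for multi-valued indicators is incomplete for ordinary missingness DAGs.*

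## 5 Recovering macro causal effects

A macro causal effect may be recoverable when the joint distribution is not, so it could be less sensitive to size. In general, it is not.

**Theorem 4 (Regions of macro causal effects).** *In $\mathcal G_{\mathcal T}$, the effect $\Pr(y_n\mid do(y_1,\dots,y_{n-1}))$ is recoverable if and only if a cover exists. For every nonempty down-set $\mathcal D\subsetneq\mathbb N^d$, the graph constructed for Theorem 3 has a macro causal effect that is recoverable if and only if $(k_{U_1},\dots,k_{U_d})\in\mathcal D$.*

These effects are unconfounded, so with complete data they are ordinary conditional distributions. In Example 1 with $k_{U_1}=1$, the effect of $Y_1$ on $Y_2$ is recoverable, but not by any derivation that is valid at all sizes. A complete calculus must therefore use information about sizes. Equation (1) does so by naming the individual response patterns.

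## 6 Numerical illustration

Table 2 shows the cancellation that defeats Example 1 once three patterns are available. Let $\alpha_1,\alpha_2\in\{+,-\}$ be binary features of the two pairs. In pattern $z$, let $Y_i$ be observed with probability $q(\alpha_i,z)$. The function $\delta(\alpha_1,\alpha_2,z)$ divides a perturbation of $\Pr(y)$ among the patterns.

| Pattern | $q(+,z)$ | $q(-,z)$ | $\delta(+,+,z)$ | $\delta(+,-,z)=\delta(-,+,z)$ | $\delta(-,-,z)$ |
|---|---|---|---|---|---|
| first | $1/4$ | $3/4$ | $9/2$ | $-3/2$ | $1/2$ |
| second | $1/2$ | $1/2$ | $-4$ | $4$ | $-4$ |
| third | $3/4$ | $1/4$ | $1/2$ | $-3/2$ | $9/2$ |

*Table 2: An exact cancellation with two pairs and three patterns.*

Each column of $\delta$ sums to $1$. The total perturbation therefore does not depend on $X$, and $X$ and $Y$ stay independent. Within each pattern,
$$\sum_{\alpha_i}q(\alpha_i,z)\,\delta(\alpha_1,\alpha_2,z)=0\qquad(i=1,2),$$
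so the perturbation is invisible when either pair is unobserved. No such table exists with two patterns $0$ and $1$: summing against $q(\alpha_1,0)q(\alpha_2,1)$ would give zero for both rows and a positive number for their sum.

## 7 Discussion

Cluster sizes are part of the assumptions of a missingness model. When a missingness vertex is a relay, the edges alone may not determine recoverability, and any monotone dependence on size can occur. The loss is not caused by merging indicators that have different neighbors: in our counterexamples, all indicators of $U_l$ have the same parents and children.

Our recovery formulas are common to all compatible graphs of a given size, and each counterexample lies within one compatible graph. Theorems 2–4 therefore also hold if recoverability is required to use a single formula for the whole compatibility class.

The results have limitations. Recoverability is a worst-case notion, and the counterexamples use large state spaces and exact cancellations. The recovery formula uses positivity in incomplete response patterns as well as in complete cases. We characterize which regions occur, but do not give an algorithm that computes the region of an arbitrary graph.

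Two questions remain open. Corollary 1 shows that the least cutoff can grow logarithmically with the number of clusters, and we know no upper bound on its growth. We also do not know whether cycles alone, without relays, can produce unbounded cutoffs.

## Appendix A: Proofs

A *witness at $k$* is a pair of models of one m-ADMG compatible with $(\mathcal G,k)$ that have the same manifest distribution and disagree on $Q$. A witness exists exactly when $k\notin\operatorname{Rec}(\mathcal G,Q)$.

### A.1 Proof of Proposition 1

Take a witness at $k$. Add an isolated variable to a cluster, together with an isolated indicator if the cluster is partially observed. In both models, let the new vertices be independent fair coins. Compatibility, positivity and equality of the manifest distributions are preserved. The values of $Q$ are halved if the cluster is an outcome and are unchanged otherwise. Repeating this gives a witness at every $k'\ge k$. ∎

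### A.2 Proof of Theorem 1

**Part 1.** By Proposition 1, it suffices to turn a witness at $k$ into one with $k_C=1$ and the other sizes unchanged.

Regard the vector $C$ as a single variable. Contracting it creates no directed cycle, because such a cycle would project to a closed walk of $\mathcal G$ through $C$ and another vertex. Latent variables inside $C$ become private noise, and latent variables on parallel edges are combined into a tuple. The query is unchanged. This settles the fully observed case.

If $C$ is partially observed, also contract $R_C$. It is a sink or a source, so the graph remains acyclic and compatible.

Suppose $R_C$ has no child other than itself. Define the new indicator as the maximum of the old ones. No other mechanism is affected and positivity is preserved. The new observed record is a function of the old one, so the manifest distributions still agree.

Suppose instead that $R_C$ receives no arrowhead from another vertex. It is then independent of the noises and latent variables of all other vertices. Conditioning on $R_C=0$ is therefore the same as substituting $0$ for it in the mechanisms of its children. Make this substitution in both models, and let the new indicator be an independent fair coin that its children ignore. The new manifest distribution is obtained from the old one by conditioning on $R_C=0$ and then erasing $C$ with probability $1/2$. It is thus the same in both models, which remain positive. The query is unchanged because indicators have no substantive children.

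**Part 2.** A query that is recoverable after erasure is recoverable before it. Conversely, take two models of a compatible graph that agree on the erased data and disagree on $Q$. We apply standard additive secret sharing.

Identify the state space of the vector $C$ with $\mathbb Z_m$. Replace its variables by $C'_1,\dots,C'_{k_C}\in\mathbb Z_m$. The first $k_C-1$ are independent and uniform. The last one simulates the old mechanism of $C$ and subtracts their sum. Every outside mechanism that used $C$ now uses $\sum_jC'_j$.

Give each new variable all the outside edges of the old ones, and add the edges $C'_j\to C'_{k_C}$ for $j<k_C$. This graph is compatible because of the self-loop, and acyclic by the hypothesis on $C$. Both new models are positive.

Given all old variables, the shares are uniform subject to their sum. When $R_C=0$, their law is therefore determined by the observed value of $C$. When $R_C\ne0$, the observed shares form a proper subset, so they are uniform and independent of all old variables. Hence the new manifest distribution is determined by the old erased one.

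An intervention on the shares acts as the intervention on their sum. The values of $Q$ are multiplied by $m^{1-k_C}$ if $C$ is an outcome and are otherwise unchanged. We have obtained a witness at $k$. ∎

### A.3 Proof of Theorem 2: sufficiency

Write $X$, $Y$ and $H$ for the vectors of the corresponding clusters. Let $R_H=(R_{H_1},\dots,R_{H_{2n-1}})$ and $W=(Z,R_H)$. Table 1 gives the following facts in every compatible model, whatever the sizes and self-loops.

**(F1)** The clusters $U_l$, $X_j$, $H_e$ and the vector $Y$ are mutually independent. Moreover, $H$ is independent of $(X,Y,W)$, and $U_l$ is independent of $R_{U_l}$.

**(F2)** Given $(X,Y,W,H)$, the vectors $R_{X_j}$ and $R_{Y_i}$ are mutually independent. The conditional probability of $R_{Y_i}=0$ is $q_i(b_i,z_{T_i})$. That of $R_{X_j}=0$ is a function $f_j(x_{\bar j},y_{i(j)},w,h_{j-1},h_j)$.

For $S\subseteq[2n]$ and $L\subseteq[n]$, let $E_{S,L}$ be the event that $R_{X_j}=0$ for all $j\in S$ and $R_{Y_i}=0$ for all $i\in L$. Then
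$$\Pr(E_{S,L}\mid x,y,w)=F_S(x,y,w)\prod_{i\in L}q_i(b_i,z_{T_i}),\qquad F_S=\mathbb E_H\Big[\prod_{j\in S}f_j\Big].\tag{2}$$
Every probability $\Pr(x_S,y_L,w,E_{S,L})$ is determined by the manifest distribution.

The next lemma recovers response probabilities by conditioning on other indicators, as in Mohan et al. (2013).

**Lemma 1.** *Every $q_i$ is recoverable. If $A\subsetneq[n]$ and $S=\{j:i(j)\in A\}$, then $F_S$ depends only on $(x_S,y_A,w)$ and is recoverable.*

*Proof.* By (2), the probability of $R_{Y_i}=0$ given $x,y,w$ and $E_{\{i,n+i\},\emptyset}$ is $q_i(b_i,z_{T_i})$. It depends only on $(b_i,w)$, so
$$q_i(b_i,z_{T_i})=\Pr\big(R_{Y_i}=0\mid b_i,w,E_{\{i,n+i\},\emptyset}\big).$$
The right side is observable.

Split $S$ into its maximal runs of consecutive integers. Different runs involve disjoint sets of the independent clusters $H_e$. Hence $F_S=\prod_IF_I$, where $I$ ranges over the runs.

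No run contains two partners. Otherwise it would contain $n+1$ consecutive integers and meet every pair, contrary to $A\neq[n]$. The partners of the elements of $I$ therefore lie in $S\setminus I$, and $F_I$ depends only on $(x_{S\setminus I},y_A,w)$.

By (2), $F_I=\Pr(E_{I,\emptyset}\mid x,y,w,E_{S\setminus I,[n]})$. Removing conditioning variables on which this does not depend gives
$$F_I=\Pr\big(E_{I,\emptyset}\mid x_{S\setminus I},y,w,E_{S\setminus I,[n]}\big),$$
which is observable. ∎

Suppose now that $\rho$ is a cover. Since $|\Omega_1|\ge2$, this forces $n\ge2$. By (F1), it suffices to recover the laws of each $U_l$, $H_e$ and $X_j$, and the law of $Y$.

**The other clusters.** By (F1), $\Pr(u_l)=\Pr(u_l\mid R_{U_l}=0)$ and $\Pr(h_e)=\Pr(h_e\mid R_{H_e}=0)$. Lemma 1 with $A=\{i\}$ and $S=\{i,n+i\}$ gives
$$\Pr(b_i,y_i,w)=\frac{\Pr(b_i,y_i,w,E_{S,\{i\}})}{F_S\;q_i(b_i,z_{T_i})}.$$
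This recovers the law of every $X_j$.

**The functions $\Gamma_i$.** Take $A=[n]\setminus\{i\}$ and the corresponding $S$. By Lemma 1, $F_S$ does not depend on $b_i$. Equation (2) then gives
$$\frac{\Pr(b_{-i},y,w,E_{S,[n]})}{F_S\prod_{i'\ne i}q_{i'}(b_{i'},z_{T_{i'}})}=\sum_{b_i}\Pr(x,y,w)\,q_i(b_i,z_{T_i}).$$
The left side is recoverable. Summing over the values of $R_H$ yields $\Gamma_i$.

**The law of $Y$.** Let $\omega(x)=\prod_iq_i(b_i,\rho_i)>0$. For $i=\iota(z)$ we have $z_{T_i}=\rho_i$, so the term of (1) indexed by $z$ equals $\sum_x\Pr(x,y,z)\,\omega(x)$. Since $X$ and $Y$ are independent, the right side of (1) is
$$\sum_x\Pr(x,y)\,\omega(x)=\Pr(y)\,\mathbb E[\omega(X)].$$
Normalizing recovers $\Pr(y)$. ∎

### A.4 Proof of Theorem 2: necessity

Assume that there is no cover. By Proposition 1, we may take all clusters other than the $U_l$ to be single variables. We use the variable-level DAG that has every edge allowed by Table 1 and no edge inside a vertex of $\mathcal G_{\mathcal T}$. It is compatible whichever self-loops are added. Put $K=\sum_lk_l$ and $\Lambda=\prod_i\Omega_i$, and identify $\Omega$ with $\{0,1\}^K$.

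The first lemma provides a cancellation like that of Table 2.

**Lemma 2.** *There are functions $\varphi_i:\Omega_i\times\Omega_i\to(0,1)$ and $\delta:\Lambda\times\Omega\to\mathbb R$ such that*
$$\sum_z\delta(\alpha,z)=1\qquad\text{and}\qquad\sum_{\alpha_i}\varphi_i(\alpha_i,z_{T_i})\,\delta(\alpha,z)=0\tag{3}$$
*for every $i$ and all values of the remaining arguments.*

*Proof.* Let $N_i=|\Omega_i|\ge2$ and set
$$\varphi_i(a,c)=\frac{1+\mathbf 1[a=c]}{N_i+1},\qquad\psi_i(a,c)=(N_i+1)\mathbf 1[a=c]-1.$$
Direct calculation gives $\sum_c\psi_i(a,c)=1$ and $\sum_a\varphi_i(a,c')\psi_i(a,c)=\mathbf 1[c=c']$.

No $\rho\in\Lambda$ is a cover, so we can choose $z(\rho)\in\Omega$ with $z(\rho)_{T_i}\ne\rho_i$ for all $i$. Define
$$\delta(\alpha,z)=\sum_{\rho:\,z(\rho)=z}\ \prod_i\psi_i(\alpha_i,\rho_i).$$
The sum over $z$ is $\prod_i\sum_{\rho_i}\psi_i(\alpha_i,\rho_i)=1$. In the second sum of (3), the term of each $\rho$ has the factor $\mathbf 1[\rho_i=z(\rho)_{T_i}]=0$. ∎

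The second lemma lets us generate $Z$ without edges among its coordinates.

**Lemma 3.** *There is a finite set $\mathcal S$ with the following property. Every distribution $\kappa$ on $\{0,1\}^K$ that is close enough to uniform can be written as $\kappa=|\mathcal S|^{-1}\sum_{s\in\mathcal S}\pi_s^\kappa$, where each $\pi^\kappa_s$ is a positive product distribution that depends continuously on $\kappa$.*

*Proof.* Write $\xi_j=(-1)^{z_j}$ and $\hat\kappa(J)=\mathbb E_\kappa\prod_{j\in J}\xi_j$. Let $\mathcal S$ consist of the pairs $(J,\sigma)$ with $\emptyset\ne J\subseteq[K]$ and $\sigma\in\{\pm1\}^K$. Put $j_0=\min J$. Under $\pi^\kappa_{(J,\sigma)}$, let the $\xi_j$ be independent with means
$$\mathbb E\,\xi_j=\begin{cases}0&j\notin J,\\ \sigma_j/2&j\in J\setminus\{j_0\},\\ (2^K-1)\,2^{|J|-1}\,\hat\kappa(J)\prod_{j'\in J\setminus\{j_0\}}\sigma_{j'}&j=j_0.\end{cases}$$
These lie in $(-1,1)$ when $\kappa$ is close to uniform.

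Fix a nonempty $J'\subseteq[K]$. After averaging over $\sigma$, the moment $\mathbb E\prod_{j\in J'}\xi_j$ equals $(2^K-1)\hat\kappa(J)$ if $J'=J$ and vanishes otherwise. Averaging over $J$ gives $\hat\kappa(J')$. These moments determine the distribution. ∎

We now define models $M_\varepsilon$ for all small $\varepsilon\ge0$, and show that they have the same manifest distribution.

**Step 1: $U$, $X$, $Y$, $Z$ and $R_Y$.** The variables in the $U_l$ are independent fair coins. Let $Y_i\in\{\pm1\}$, write $\chi(y)=\prod_iy_i$, and set
$$\Pr\nolimits_\varepsilon(y)=2^{-n}\big(1+\varepsilon\chi(y)\big).\tag{4}$$
Then $Y_1,\dots,Y_{n-1}$ are independent, as the graph requires.

Give $\mathcal S$ and each $\Omega_i$ the structure of an abelian group. Let $X_i$ and $X_{n+i}$ be uniform on $\Omega_i\times\mathcal S$, and write
$$x_i+x_{n+i}=(\alpha_i,s_i),\qquad s=s_1+\dots+s_n.$$
By (3),
$$\kappa_\varepsilon(z\mid\alpha,y)=\frac{2^{-K}+\varepsilon\chi(y)\delta(\alpha,z)}{1+\varepsilon\chi(y)}$$
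is a distribution on $\Omega$ for small $\varepsilon$. It tends to the uniform distribution as $\varepsilon\to0$. Given $(x,y)$, draw $Z$ from the product distribution $\pi_s^{\kappa_\varepsilon(\cdot\mid\alpha,y)}$ of Lemma 3. Let $R_{Y_i}=0$ with probability $\varphi_i(\alpha_i,z_{T_i})$.

Let $\mu_\varepsilon$ be the resulting law of $(X,Y,Z)$. It is positive and continuous in $\varepsilon$. For all $j\in[2n]$ and $L\subseteq[n]$, we claim that
$$\sum_{x_j}\ \sum_{y_{[n]\setminus L}}(\mu_\varepsilon-\mu_0)(x,y,z)\prod_{i'\in L}\varphi_{i'}(\alpha_{i'},z_{T_{i'}})=0.\tag{5}$$
Let $i=i(j)$. As $x_j$ varies, $(\alpha_i,s_i)$ runs once through $\Omega_i\times\mathcal S$ while the other pairs stay fixed. By Lemma 3, summing $\mu_\varepsilon-\mu_0$ over $s_i$ gives a constant multiple of $\chi(y)\delta(\alpha,z)$. If $i\in L$, the sum over $\alpha_i$ vanishes by (3). If $i\notin L$, the sum over $y_i$ vanishes. This proves (5).

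**Step 2: $R_H$.** Define the law of $(X,Y,W)$, with $w=(z,r)$, by
$$\nu_\varepsilon(x,y,w)=2^{-(2n-1)}\mu_0(x,y,z)+\mathbf 1[r=(1,\dots,1)]\,(\mu_\varepsilon-\mu_0)(x,y,z).$$
It is positive for small $\varepsilon$ and has marginal $\mu_\varepsilon$. The chain rule realizes it with the parents of the $R_{H_e}$ listed in Table 1. Put
$$\theta_\varepsilon(x,y,w)=\frac{\nu_0(x,y,w)}{\nu_\varepsilon(x,y,w)}-1.$$
This function tends to zero with $\varepsilon$, and it vanishes unless all the $H_e$ are missing.

**Step 3: $H$ and $R_X$.** This step adapts the parity construction for hedges of Shpitser and Pearl (2006). Let $N$ be the number of values of $(X,Y)$. Let $H_e=(G_e,\eta_e)$, where $G_e$ is a uniform guess of the value of $(X,Y)$ and $\eta_e$ is a uniform sign. All guesses and signs are independent of one another and of $(X,Y,W)$. Set $\eta_{2n}=1$.

The indicator $R_{X_j}$ sees the guesses $G_{j-1}$ and $G_j$, or only one of them if $j\in\{1,2n\}$. Let $\tau_j=1$ if the guesses it sees coincide and are correct about $X_{\bar j}$ and $Y_{i(j)}$. Let $\tau_j=0$ otherwise. Define $f_j=(1+m_j)/2$, where
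$$m_1=(2N)^{2n-1}\,\theta_\varepsilon(G_1,w)\,\tau_1\eta_1,\qquad m_j=\tfrac12\,\tau_j\,\eta_{j-1}\eta_j\quad(2\le j\le2n).$$
Each $f_j$ uses only parents of $R_{X_j}$ and lies in $(0,1)$ for small $\varepsilon$. This completes the definition of a positive model $M_\varepsilon$.

If $\emptyset\ne S\subsetneq[2n]$, there is an $e\in[2n-1]$ such that exactly one of $e$ and $e+1$ belongs to $S$. The sign $\eta_e$ then occurs once in $\prod_{j\in S}m_j$, so this product has mean zero over $H$.

In the product over all $j$, the signs cancel. All the $\tau_j$ equal $1$ exactly when every guess equals $(x,y)$, which has probability $N^{-(2n-1)}$. Hence $\mathbb E_H\prod_{j=1}^{2n}m_j=\theta_\varepsilon(x,y,w)$. Expanding $\prod_{j\in S}f_j$ gives
$$F_S=2^{-|S|}\quad\text{for }S\ne[2n],\qquad F_{[2n]}=2^{-2n}\,\frac{\nu_0}{\nu_\varepsilon}.\tag{6}$$

**Step 4: the manifest distributions agree.** Where some $H_e$ is observed, we have $\nu_\varepsilon=\nu_0$ and $\theta_\varepsilon=0$. On that event even the full laws of $M_\varepsilon$ and $M_0$ coincide.

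Now fix a value $w$ in which all the $H_e$ are missing. The values in the $U_l$ are independent coins and can be ignored. By inclusion–exclusion over the sets of observed variables, the remaining manifest probabilities are determined by the quantities
$$\Pr\nolimits_\varepsilon(x_S,y_L,w,E_{S,L})=\sum_{x_{[2n]\setminus S}}\ \sum_{y_{[n]\setminus L}}\nu_\varepsilon(x,y,w)\,F_S\prod_{i\in L}\varphi_i(\alpha_i,z_{T_i}).$$
If $S=[2n]$, then $\nu_\varepsilon F_S=2^{-2n}\nu_0$ by (6), so the expression does not depend on $\varepsilon$. Otherwise, $F_S$ is constant and $\nu_\varepsilon-\nu_0=\mu_\varepsilon-\mu_0$. Equation (5), applied to any $j\notin S$, again shows that the expression does not depend on $\varepsilon$.

For small $\varepsilon>0$, the models $M_\varepsilon$ and $M_0$ thus have the same manifest distribution. By (4), they have different laws of $Y$. ∎

### A.5 Proof of Theorem 3

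Statement 2 implies statement 1 by Proposition 1.

Conversely, let $\mathcal D$ be a down-set. If $\mathcal D=\mathbb N^d$, take the graph without edges. Otherwise, let $\mathcal M$ be the set of minimal elements of $\mathbb N^d\setminus\mathcal D$. It is finite by Dickson's lemma, and
$$(k_1,\dots,k_d)\in\mathcal D\iff\text{for every }t\in\mathcal M\text{ there is an }l\text{ with }k_l<t_l.$$

For $t\in\mathcal M$, let the list $\mathcal T^t$ contain the singleton $\{l\}$ exactly $2^{t_l-1}$ times, for each $l\in[d]$. If $k_l<t_l$ for some $l$, the copies of $\{l\}$ can list all patterns of $U_l$, which gives a cover. If $k_l\ge t_l$ for all $l$, any tuple $\rho$ leaves some pattern of each $U_l$ unlisted, and these patterns together form an uncovered $z$. Thus $\mathcal T^t$ has a cover exactly when $k_l<t_l$ for some $l$.

Let $\mathcal G$ be the union of the probe graphs $\mathcal G_{\mathcal T^t}$ for $t\in\mathcal M$. These pieces share the vertices $U_l$ and $R_{U_l}$ and are otherwise disjoint. The union is acyclic: order the substantive clusters first, then the $R_{U_l}$, then the remaining indicators of each piece.

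Facts (F1) and (F2) still hold within each piece, with or without self-loops. Indeed, only the $R_{U_l}$ have gained parents, and these parents are clusters $X_j$ and $Y_i$ of other pieces. Section A.3 used only these two facts and positivity. If $(k_1,\dots,k_d)\in\mathcal D$, every piece has a cover, so the law of its substantive clusters is recoverable. The joint distribution is the product of the laws of the $U_l$ and of the unshared parts of the pieces, so it is recoverable too.

If $(k_1,\dots,k_d)\notin\mathcal D$, some piece has no cover. Use the witness of Section A.4 on that piece, with the $R_{U_l}$ ignoring their other parents. Let all remaining variables and indicators be independent fair coins. This is a witness for $\mathcal G$. ∎

### A.6 Proofs of Corollaries 1 and 2

For Corollary 1, take $d=1$, $n=2^t$ and $T_i=\{1\}$ for all $i$. The graph has $1+2n+n+(2n-1)=5n$ clusters. A cover exists if and only if $2^{k_1}\le n$. A criterion that sees only sizes truncated at $t$ gives the same verdict at $k_1=t$ and at $k_1=t+1$, so it is either unsound or incomplete.

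For Corollary 2, take Example 1 with all clusters of size one. Its joint distribution is recoverable by Theorem 2. Now allow $R_{U_1}$ to take values in $\Omega=\Omega_1=\Omega_2=\{0,1,2\}$. Two values cannot cover three, so Lemma 2 applies. In Step 1 of Section A.4, replace $2^{-K}$ by $1/3$, let $\mathcal S$ have one element, and draw the single variable $Z$ directly from $\kappa_\varepsilon$. Equation (5) and Steps 2–4 are unchanged and give a witness. ∎

### A.7 Proof of Theorem 4

In a probe graph, the parents of $Y_n$ are $Y_1,\dots,Y_{n-1}$, and no bidirected edge joins distinct clusters. The effect therefore equals $\Pr(y_n\mid y_1,\dots,y_{n-1})$. If a cover exists, it is recoverable by Theorem 2. Otherwise, the models of Section A.4 give it the values $(1+\varepsilon\chi(y))/2$ and $1/2$.

Let $\mathcal D$ be a nonempty proper down-set. Then $(1,\dots,1)\notin\mathcal M$, so every piece in Section A.5 has $n\ge2$. Take as outcomes the last $Y$-cluster of each piece, and as treatments all the other $Y$-clusters. This effect is the product of the effects in the pieces. It is recoverable when every piece has a cover. When some piece has none, the witness of Section A.5 changes the factor of that piece and leaves the other, positive, factors fixed. ∎
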